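# A MOSUM-based procedure for endogenous random change points with sharp localization bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of multiple random mean changes whose number, locations and sizes may depend on the errors in an arbitrary way, as in threshold or observation-driven switching models. Allowing for time series errors, we show that a multiscale moving sum procedure with a refinement step is consistent under the same order of signal strength as is needed for deterministic changes. Its localization error is governed by two indices, which measure how well a change can be predicted from the errors before and after it. For Gaussian errors we obtain the minimax localization error as a function of these indices, including the constant. In particular, a single change at a stopping time cannot in general be located at the classical rate. Finally, we determine which error bounds one estimator can attain simultaneously under different degrees of endogeneity.

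**Keywords:** change point, endogenous regime switching, moving sum statistics, maximal leakage, exact minimax constant

**AMS Subject Classification 2020:** 62G05; 62G20; 62M10; 62C20

## 1 Introduction

Multiple mean changes are usually estimated by optimizing a fit to the whole sample or by combining local tests. For deterministic change points the attainable rates are well understood. With sub-Gaussian errors, a jump of size $d$ can be located up to an error of order $d^{-2}\log n$ ([Frick et al., 2014], [Wang et al., 2020]). [Cho and Kirch, 2022] and [Verzelen et al., 2023] reduced this to the minimax order $d^{-2}\log(q+1)$ for $q$ changes, and [Kirch and Klein, 2021] treated more general stochastic processes. [Jang and Walther, 2024] found critical constants for detection and raised the corresponding question for localization.

Random change points were considered by [Kirch and Muhsal, 2014], who proved consistency and convergence rates for estimators based on moving sum (MOSUM) statistics. Their Assumption E.1 requires the changes to be independent of the errors. As they point out, this excludes threshold and other observation-driven switching models. It also excludes the endogenous switching models of [Kim et al., 2008] and [Chang et al., 2017].

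Change times that depend on the observations are familiar in sequential detection ([Moustakides, 2008]). [Milbradt, 2022] carries classical asymptotics for one change over to a setting with a random, possibly data-dependent location. Moreover, proofs that only use a uniform bound on all partial sums are insensitive to endogeneity, but they give the order $d^{-2}\log n$ however weak the dependence is. To our knowledge, the optimal localization error for endogenous changes has not been determined.

In this paper we remove the independence assumption and determine what its removal costs. We introduce a backward index $\Lambda^-$ and a forward index $\Lambda^+$, both of which equal the expected number of changes in the exogenous case. They take the place of that number in the convergence rates, with $\Lambda^-$ controlling early errors and $\Lambda^+$ late errors. For Gaussian errors with variance $\tau^2$, and with $N=nd^2/\tau^2$, the minimax value of the largest localization error is asymptotically
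$$
\frac{\tau^2}{d^2}\Big(\sqrt{\log(\Lambda^-\wedge N)}+\sqrt{\log(\Lambda^+\wedge N)}\Big)^2 .
$$
In units of $\tau^2/d^2$ this gives the following values, where the first line serves as a benchmark.

| The $q$ change points may depend on | Minimax error |
|---|---|
| no errors ($q\to\infty$) | $4\log q$ |
| past errors | $(\sqrt{\log N}+\sqrt{\log q})^2$ |
| all errors | $4\log N$ |

The last two lines include $q=1$. The classical rate $O_P(d^{-2})$ therefore requires some restriction on the dependence, whichever estimator is used.

Several ingredients come from earlier work. The indices are one-sided versions of the maximal leakage of [Issa et al., 2020], whose use for adaptively selected events is taken from [Issa et al., 2019]. The detection step is a bottom-up aggregation as in [Messer et al., 2014] and [Pilliat et al., 2023]. The refinement uses the recursion of [Page, 1954] and is related to the confidence sets of [Worsley, 1986], which test for homogeneity on both sides of a candidate. The lower bound rests on the undetectability of a weak signal at an unknown position ([Dümbgen and Spokoiny, 2001]), and turns that position into a stopping time.

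Section 2 contains the model, the indices and a variance estimator. In Section 3 we define the estimators and give consistency, rates, confidence bounds and the minimax result. Examples follow in Section 4 and proofs in Section 5.

## 2 Endogenous multiple changes

### 2.1 Modeling multiple changes

We observe a triangular scheme
$$
X_i=f_i+\varepsilon_i,\qquad f_i=\mu_1+\sum_{j=1}^{q_n}d_j1\{i>k_j\},\qquad i=1,\dots,n,
$$
where $0=k_0<k_1<\dots<k_{q_n+1}=n$ and $d_j\neq0$. The signal $f=(f_1,\dots,f_n)$ is random and may depend on the errors in any way. We write
$$
\delta_j=\min(k_j-k_{j-1},\,k_{j+1}-k_j).
$$

The changes are *exogenous* if $f$ is independent of the errors. They are *adapted* if each $f_{k+1}$ is a function of $\varepsilon_1,\dots,\varepsilon_k$ and of one random element that is independent of the errors. Switching driven by past observations is adapted.

**Assumption A.1.** There are numbers $\tau>0$, $\rho_n\ge0$ and, possibly on an extended probability space, independent variables $\xi_1,\dots,\xi_n$ with $Ee^{t\xi_i}\le e^{\tau^2t^2/2}$ for all $t\in\mathbb R$, such that
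$$
P(\Omega_n)\to1,\qquad \Omega_n=\Big\{\max_{k\le n}\Big|\sum_{i=1}^k(\varepsilon_i-\xi_i)\Big|\le\rho_n\Big\}.
$$

Independent sub-Gaussian errors satisfy this with $\rho_n=0$. The assumption also covers time series obeying a strong invariance principle with rate $n^{1/(2+\nu)}$, which is Assumption E.2 of [Kirch and Muhsal, 2014]. In that case the $\xi_i$ are $N(0,\tau^2)$, $\tau^2$ is the long-run variance, and $\rho_n$ is any sequence of larger order than $n^{1/(2+\nu)}$.

The next condition is their Assumption E.3. We need it only in Theorem 3.2 b).

**Assumption A.2.** There are $\gamma>2$ and $C_0$ such that $E|\sum_{i=s+1}^t\varepsilon_i|^\gamma\le C_0\tau^\gamma(t-s)^{\gamma/2}$ for all $s<t$.

### 2.2 Measuring endogeneity

Let $J\subset\{1,\dots,q_n\}$ be a random set, which lists the changes of interest. For $1\le k<n$ and $h\in\mathbb Z$ put
$$
\mathcal C_{k,h}=\{k_j=k\text{ and }2^h\le|d_j|/\tau<2^{h+1}\text{ for some }j\in J\}.
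$$
For an integer lag $m\ge0$, the backward and forward indices are
$$
\Lambda_m^-=\sum_{k,h}\big\|P(\mathcal C_{k,h}\mid\varepsilon_i,\ 1\le i\le k-m)\big\|_\infty,\qquad
\Lambda_m^+=\sum_{k,h}\big\|P(\mathcal C_{k,h}\mid\varepsilon_i,\ k+m<i\le n)\big\|_\infty ,
$$
where $\|\cdot\|_\infty$ is the essential supremum. The value $\infty$ is allowed. Unless stated otherwise, $J=\{1,\dots,q_n\}$.

**Lemma 2.1.** We always have $\Lambda_m^\pm\ge E|J|$. Moreover:

a) If the changes are exogenous and $J$ is a function of $f$, then $\Lambda_m^-=\Lambda_m^+=E|J|$.

b) If the changes are adapted, the errors are independent and $J=\{1,\dots,q_n\}$, then $\Lambda_m^+=Eq_n$.

### 2.3 Moving sums and the asymptotic variance

The MOSUM statistic with bandwidth $G$ is
$$
T_k(G)=\frac1{\sqrt{2G}}\Big(\sum_{i=k+1}^{k+G}X_i-\sum_{i=k-G+1}^kX_i\Big),\qquad G\le k\le n-G .
$$
We use all bandwidths $G_0,2G_0,4G_0,\dots$, an estimator $\hat\tau$, and the function $\lambda(\ell)=\log(n/\ell)+\omega_n$.

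**Assumption A.3.** The positive integer $G_0=G_0(n)$ satisfies $\rho_n^2/G_0\to0$. Furthermore, $3\le\omega_n\to\infty$ and $\hat\tau/\tau\to1$ in probability.

A median estimator of the type used by [Wu and Zhao, 2007] is not affected by endogeneity.

**Proposition 2.1.** Let A.1 hold with $\xi_i\sim N(0,\tau^2)$. Suppose that $\rho_n^2/G_0\to0$ and $(q_n+1)G_0/n=o_P(1)$. Then
$$
\hat\tau=\operatorname{median}\{|T_{(2i-1)G_0}(G_0)|:1\le i\le n/(2G_0)\}\big/\Phi^{-1}(3/4)
$$
satisfies $\hat\tau/\tau\to1$ in probability.

## 3 MOSUM-based estimators for endogenous change points

### 3.1 Asymptotic consistency

Call a pair $(k,G)$ *significant* if $|T_k(G)|>8\hat\tau\sqrt{\lambda(G)}$, and attach to it the interval
$$
I(k,G)=\{k-G+1,\dots,k+G-1\}.
$$
Go through the significant pairs by increasing $G$, and for equal $G$ by increasing $k$. Accept a pair if its interval is disjoint from those of all pairs accepted before. Let $\hat q_n$ be the number of accepted pairs and $\tilde k_1<\dots<\tilde k_{\hat q_n}$ their centers. Put $\tilde k_0=0$ and $\tilde k_{\hat q_n+1}=n$.

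**Assumption A.4$(K)$.** With probability tending to one,
$$
\delta_j\ge8G_0\quad\text{and}\quad d_j^2\delta_j\ge K\tau^2\lambda(\delta_j)\qquad\text{for all }j\le q_n .
$$

Since $\omega_n$ may diverge arbitrarily slowly, the second requirement has the order that is necessary already for deterministic changes ([Verzelen et al., 2023]). The numerical constants in the detection step are not optimized.

**Theorem 3.1.** Under A.1, A.3 and A.4$(2^{14})$,
$$
P\big(\hat q_n=q_n\text{ and }|\tilde k_j-k_j|<\delta_j/8\text{ for all }j\le q_n\big)\to1 .
$$

### 3.2 Convergence rates

To refine $\tilde k_j$, let
$$
H_j=\big\lceil\tfrac14\min(\tilde k_j-\tilde k_{j-1},\,\tilde k_{j+1}-\tilde k_j)\big\rceil,\qquad \mathcal N_j=\{\tilde k_j-H_j,\dots,\tilde k_j+H_j\}.
$$
Let $\hat\mu_j^-$ and $\hat\mu_j^+$ be the sample means over $(\tilde k_j-2H_j,\tilde k_j-H_j]$ and $(\tilde k_j+H_j,\tilde k_j+2H_j]$. Put $\hat d_j=\hat\mu_j^+-\hat\mu_j^-$ and $Y_{ij}=(X_i-\hat\mu_j^-)/\hat d_j$. For $\theta\in(0,1)$ and $k\in\mathcal N_j$ define
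$$
U_j(k)=\max_{s\in\mathcal N_j,\,s\le k}\ \sum_{i=s+1}^k(2Y_{ij}-\theta),\qquad
V_j(k)=\max_{t\in\mathcal N_j,\,t\ge k}\ \sum_{i=k+1}^t(1+\theta-2Y_{ij}).
$$
Both quantities are nonnegative. The first measures the evidence that the change lies before $k$, and the second the evidence that it lies after $k$. Our estimator is the real number
$$
\hat k_j(\theta)=\max_{k\in\mathcal N_j}\{k-U_j(k)\}. \tag{3.1}
$$
If one of these quantities is undefined, we keep $\tilde k_j$. Note that (3.1) is a maximum rather than a maximizer. This leads to the following deterministic bound.

**Lemma 3.1.** For every $k\in\mathcal N_j$ we have $k-U_j(k)\le\hat k_j(\theta)\le k+V_j(k)$.

At $k=k_j$, early errors are thus controlled by the noise before the change and late errors by the noise after it. To state the resulting rates, write $\log_+x=\log\max(x,1)$ and
$$
D_j=\frac{d_j^2}{\tau^2}\big(\hat k_j(\theta)-k_j\big),\qquad L_j=\log_+\frac{nd_j^2}{\tau^2},\qquad R_j=\frac{12|d_j|}{\tau^2}\big(\rho_n+\tau\sqrt{m\log n}\big).
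$$

**Theorem 3.2.** For $\theta,\eta\in(0,1)$ there is $K=K(\theta,\eta)$ such that the following holds under A.1, A.3 and A.4$(K)$, for all $J$, $m\ge0$ and $x>0$.

a) With probability at least $1-Ce^{-x}-o(1)$, we have $\hat q_n=q_n$ and, for all $j\in J$,
$$
-\frac{2(1+\eta)}{\theta}\big(\min(\log_+\Lambda_m^-,L_j)+x\big)-R_j\ \le\ D_j\ \le\ \frac{2(1+\eta)}{1-\theta}\big(\min(\log_+\Lambda_m^+,L_j)+x\big)+R_j .
$$

b) If A.2 also holds, then
$$
P(\hat q_n=q_n,\ D_j<-x\text{ for some }j\in J)\le C\Lambda_0^-x^{-\gamma/2}+o(1),
$$
$$
P(\hat q_n=q_n,\ D_j>x\text{ for some }j\in J)\le C\Lambda_0^+x^{-\gamma/2}+o(1).
$$

The constant $C$ depends only on $\theta,\eta$, and in b) also on $\gamma,C_0$. The terms $o(1)$ do not depend on $J$, $m$ or $x$.

**Remark 3.1.** a) The estimator uses neither $m$ nor the indices. For independent sub-Gaussian errors and $m=0$ we have $R_j=0$. Part a) then gives the order $\log(q_n+1)$ for deterministic changes, and at most the order $L_j$ under arbitrary dependence.

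b) The guarantees of Theorems 3.1 and 3.2 in [Kirch and Muhsal, 2014] follow for our estimator as a special case. In their setting there is a bandwidth $G$ with $n/G\to\infty$ and $n^{2/(2+\nu)}\log n/G\to0$, all spacings exceed $2G$ with probability tending to one, and $\min_jd_j^2G/\log(n/G)\to\infty$ in probability. Choose
$$
G_0=\lceil G/\log n\rceil,\qquad \omega_n=\log(n/G),\qquad n^{1/(2+\nu)}\ll\rho_n\ll\sqrt{G_0}.
$$
Then Proposition 2.1 applies and A.4$(K)$ holds for every $K$. Part a) with $m=0$ and $x=\omega_n$ gives $\max_j|\hat k_j(\theta)-k_j|=o_P(G)$ without any independence assumption.

For exogenous changes, part b) and Lemma 2.1 give their bound $O(x^{-\gamma/2})+o(1)$ for one change. If $P(q_n>\bar q)\to0$, their joint bound $O(\bar qx^{-\gamma/2})+o(1)$ follows by taking $J$ empty on $\{q_n>\bar q\}$.

### 3.3 Simultaneous confidence bounds

Known bounds on the indices allow us to balance early and late errors. Fix an integer $p\ge3$ and a sequence $x_n\to\infty$, and set
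$$
\Theta=\Big\{\frac1p,\dots,\frac{p-1}p\Big\},\qquad \hat s_j=2\Big(1+\frac1p\Big)\frac{\hat\tau^2}{\hat d_j^2},\qquad \hat L_j=\log_+\frac{n\hat d_j^2}{\hat\tau^2}.
$$
For $A,B\in[0,\infty]$ define
$$
\overline k_j(A)=\min_{\theta\in\Theta}\Big\{\hat k_j(\theta)+\hat s_j\frac{(A\wedge\hat L_j)+x_n}{\theta}\Big\},\qquad
\underline k_j(B)=\max_{\theta\in\Theta}\Big\{\hat k_j(\theta)-\hat s_j\frac{(B\wedge\hat L_j)+x_n}{1-\theta}\Big\}.
$$

**Theorem 3.3.** Assume A.1, A.3, and A.4$(K)$ for every $K$. Let $m=m(n)$ satisfy $\max_jR_j=o_P(x_n)$.

a) If $A=A(n)\ge\log_+\Lambda_m^-$ and $B=B(n)\ge\log_+\Lambda_m^+$, then
$$
P\big(\hat q_n=q_n\text{ and }\underline k_j(B)\le k_j\le\overline k_j(A)\text{ for all }j\big)\to1 .
$$

b) With probability tending to one, for all $j$ and all $A,B\in[0,\infty]$,
$$
\overline k_j(A)-\underline k_j(B)\le2\,\frac{p+2}{p-2}\,\frac{\tau^2}{d_j^2}\Big(\sqrt{(A\wedge L_j)+x_n}+\sqrt{(B\wedge L_j)+x_n}\Big)^2 .
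$$

The choice $A=B=\infty$ is valid under every switching mechanism. In the situation of a), the midpoint of the interval estimates $k_j$ with error at most half the bound in b).

### 3.4 Exact minimax constants and adaptation

Let $q=q(n)\ge1$ and $d=d(n)>0$ be deterministic, and assume
$$
d/\tau=O(1),\qquad N=nd^2/\tau^2\to\infty,\qquad q\log N=o(N). \tag{3.2}
$$
For $A,B\in[\log q,\infty]$, let $\mathcal P(A,B)$ consist of all joint laws of $(f,\varepsilon)$ with the following properties:

- the errors are i.i.d. $N(0,\tau^2)$;
- there are exactly $q$ changes, each with $|d_j|=d$ and $\delta_j\ge n/(4q)$;
- $\log\Lambda_0^-\le A$ and $\log\Lambda_0^+\le B$.

The risk of an estimator $\check k=(\check k_1,\dots,\check k_{\check q})$ over a class $\mathcal P$ at radius $r$ is
$$
\mathcal R(\check k,\mathcal P,r)=\sup_{P\in\mathcal P}P\Big(\check q\ne q\ \text{ or }\ \max_j|\check k_j-k_j|>r\tau^2/d^2\Big).
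$$
Estimators may use $q,d,\tau$. The next theorem describes, to first order, all combinations of radii that one estimator can attain over finitely many classes.

**Theorem 3.4.** Assume (3.2) and fix $\eta\in(0,1)$. For $s$ in a fixed finite set, let $A_s,B_s\in[\log q,\infty]$ and $r_s\to\infty$ be sequences in $n$. Put
$$
\mathcal P_s=\mathcal P(A_s,B_s),\qquad a_s=A_s\wedge\log N,\qquad b_s=B_s\wedge\log N .
$$

a) Suppose that
$$
r_s+r_t\ge2(1+\eta)\big(\sqrt{a_s}+\sqrt{b_t}\big)^2
$$
for all pairs $(s,t)$, including $s=t$. Then there is one estimator with $\mathcal R(\check k,\mathcal P_s,r_s)\to0$ for every $s$.

b) Suppose that
$$
r_s+r_t\le2(1-\eta)\big(\sqrt{a_s}+\sqrt{b_t}\big)^2
$$
for some pair $(s,t)$. Then every estimator satisfies
$$
\liminf_{n\to\infty}\big\{\mathcal R(\check k,\mathcal P_s,r_s)+\mathcal R(\check k,\mathcal P_t,r_t)\big\}\ge1 .
$$

We call $r^*$ the *minimax radius* of a class if two conditions hold for every $\eta\in(0,1)$. Some estimator has vanishing risk at radius $(1+\eta)r^*$, and every estimator has risk at least $1/2-o(1)$ at radius $(1-\eta)r^*$.

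**Corollary 3.1.** Under (3.2), the minimax radius of $\mathcal P(A,B)$ is
$$
\big(\sqrt{A\wedge\log N}+\sqrt{B\wedge\log N}\big)^2,
$$
provided this quantity diverges. In particular it is $4\log N$ for $\mathcal P(\infty,\infty)$. For the adapted laws in $\mathcal P(\infty,\infty)$ it is $(\sqrt{\log N}+\sqrt{\log q})^2$. For the exogenous laws it is $4\log q$, provided $q\to\infty$.

**Remark 3.2.** a) By Theorem 3.2 a), $\hat k_j(1/2)$ attains the radius $4\max(a_s,b_s)$ to first order whenever this diverges, without knowing the class. It is therefore asymptotically minimax both for exogenous and for arbitrarily dependent changes, and within a factor 4 of the minimax radius for the other classes.

b) Full adaptation is impossible. Let $q\to\infty$ with $\log q=o(\log N)$, and consider $\mathcal P(\log q,\log q)$ together with $\mathcal P(\infty,\log q)$. An estimator that is minimax for the first class needs radius $2\log N$ for the second, to first order, and this can be attained. It is twice the minimax radius of the second class.

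## 4 Examples

In both examples all jumps have the deterministic size $d=O(\tau)$ and $N\to\infty$. We assume A.3, and A.4$(K)$ for every $K$.

**Example 4.1 (threshold switching).** Let the errors be i.i.d. and satisfy A.1. Suppose that a change at $k$ is possible only if $k\ge m$ and $(\varepsilon_{k-m+1},\dots,\varepsilon_k)$ falls into a given set of probability $\pi_n$. For instance, a large shock may be required. Any rule may decide whether the change then takes place.

The trigger is independent of the errors on which the indices condition, so $\Lambda_m^\pm\le n\pi_n$. If $R_j=O(1)$, Theorem 3.2 a) gives
$$
\max_j|D_j|=O_P\big(1+\log_+(n\pi_n)\big).
$$
This is the exogenous rate, with the expected number of triggers in place of the number of changes. The same conclusion holds with $m=0$ for any mechanism under which the conditional probability of a change at $k$, given all errors, is at most $\pi_n$.

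**Example 4.2 (observation-driven switching in a time series).** Let $\varepsilon_i=\sum_{r\ge0}\psi_re_{i-r}$ with i.i.d. standard normal $e_i$, where $\sum r|\psi_r|<\infty$ and $\Psi=\sum\psi_r\neq0$. The Beveridge–Nelson decomposition ([Phillips and Solo, 1992]) gives $\varepsilon_i=\Psi e_i+\tilde e_{i-1}-\tilde e_i$ with a stationary Gaussian sequence $\tilde e_i$. Hence A.1 holds with $\xi_i=\Psi e_i$, $\tau=|\Psi|$ and $\rho_n=O(\sqrt{\log n})$. For $m=0$ this yields $R_j=O(\sqrt{\log N})$.

By Remark 5.1 below, the indices may be computed with $\xi$ in place of $\varepsilon$. For adapted changes the forward index then equals $Eq_n$. Apply Theorem 3.3 with $A=\infty$, $B=\log_+Eq_n$ and $x_n=(\log N)^{3/4}$. With probability tending to one, all midpoints have error at most
$$
\Big(\frac{p+2}{p-2}+o(1)\Big)\frac{\tau^2}{d^2}\Big(\sqrt{\log N}+\sqrt{\log_+Eq_n}\Big)^2 .
$$

## 5 Proofs

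By rescaling we assume $\tau=1$. Write $S_t=\sum_{i\le t}\varepsilon_i$ and $Z_t=\sum_{i\le t}\xi_i$, with $S_0=Z_0=0$.

### 5.1 Proofs of Section 2

**Proof of Lemma 2.1.** We have $\sum_{k,h}P(\mathcal C_{k,h})=E|J|$, and an essential supremum is at least the mean. In a), the event $\mathcal C_{k,h}$ is independent of all errors. In b), it is determined by $f_{k+1}-f_k$ and is therefore independent of $(\varepsilon_i)_{i>k}$. In both cases the relevant conditional probabilities are constant. ∎

**Proof of Proposition 2.1.** The statistics use $\lfloor n/(2G_0)\rfloor\to\infty$ disjoint windows. The signal is constant on all but at most $q_n$ of them, which is a fraction $o_P(1)$. On $\Omega_n$, each remaining statistic differs by at most $4\rho_n/\sqrt{2G_0}\to0$ from the same statistic computed from $\xi$. The latter statistics, taken over all windows, are i.i.d. standard normal. Hence the empirical distribution function of the absolute values converges in probability to $2\Phi(u)-1$ at each $u>0$, and the median converges to $\Phi^{-1}(3/4)$. ∎

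### 5.2 Proofs of Section 3

**Lemma 5.1.** Let $a,y>0$.

a) For fixed $k$,
$$
P\Big(\max_{0\le s\le k}\{|Z_k-Z_s|-a(k-s)\}>\frac y{2a}\Big)\le2e^{-y}.
$$
The same bound holds for sums running forward from $k$.

b) We have
$$
P\Big(\max_{0\le s\le t\le n}\{|Z_t-Z_s|-a(t-s)\}>\frac y{2a}\Big)\le2e^2(1+a\sqrt n)^2e^{-y}.
$$

c) With probability tending to one, for all $s<t$ and $\ell=t-s$,
$$
|Z_t-Z_s|\le\min\big\{4\sqrt{\ell\lambda(\ell)},\ 3\sqrt{\ell\log n}\big\}.
$$

**Proof.** Products of the independent factors $e^{2a(\xi_i-a)}$ form a nonnegative supermartingale in either direction of time, and the same is true for $-\xi$. Such a supermartingale, started at 1, exceeds $e^y$ with probability at most $e^{-y}$. This proves a).

For b), put $W_t=Z_t-at$ and $\sigma_0=0$. Let $\sigma_{i+1}$ be the first $t\in(\sigma_i,n]$ with $W_t<W_{\sigma_i}-1/a$, and $\infty$ if there is none. For $\sigma_i\le t<\sigma_{i+1}$ we have $\min_{s\le t}W_s\ge W_{\sigma_i}-1/a$. So if $W_t-W_s>y/(2a)$ for some $s\le t$, then for some finite $\sigma_i$,
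$$
\max_{t\ge\sigma_i}(W_t-W_{\sigma_i})>\frac{y-2}{2a}.
$$
Given the past up to $\sigma_i$, this has probability at most $e^{2-y}$. The number of finite $\sigma_i$ is at most $1+a\max_t(-W_t)$. By Doob's $L^2$ inequality its expectation is at most $1+a(an+2\sqrt n)=(1+a\sqrt n)^2$. Treating $-\xi$ in the same way proves b).

For c), apply b) with $a_i=2^i/\sqrt n$ and $y_i=2\log4^i+\omega_n$ for $i\ge0$. The probabilities sum to $O(e^{-\omega_n})$. Given $\ell$, write $\lambda=\lambda(\ell)\ge3$ and choose $i$ with $\sqrt{\lambda/\ell}\le a_i<2\sqrt{\lambda/\ell}$. Then
$$
y_i/2\le\log(4\lambda)+\log(n/\ell)+\omega_n/2\le2\lambda ,
$$
so that $a_i\ell+y_i/(2a_i)\le4\sqrt{\ell\lambda}$. By a union bound, the second estimate in c) fails with probability at most $2n^2n^{-9/2}$. ∎

Let $\mathcal G_n$ be the intersection of $\Omega_n$, the event in Lemma 5.1 c), the event in A.4$(K)$ and $\{0.9\le\hat\tau\le1.1\}$. Then $P(\mathcal G_n)\to1$. We take $n$ so large that $2\rho_n\le\sqrt{G_0}$. On $\mathcal G_n$ this gives
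$$
|S_t-S_s|\le5\sqrt{(t-s)\lambda(t-s)}\qquad\text{whenever }t-s\ge G_0. \tag{5.1}
$$

**Proof of Theorem 3.1.** We argue on $\mathcal G_n$. By (5.1), the noise part of $T_k(G)$ is at most $7.1\sqrt{\lambda(G)}$ in absolute value. The threshold lies between $7.2\sqrt{\lambda(G)}$ and $8.8\sqrt{\lambda(G)}$. Hence the interval of every significant pair contains a change point.

Let $G_j$ be the largest bandwidth not exceeding $\delta_j/8$. Then $G_j>\delta_j/16$ and $\lambda(G_j)\le2\lambda(\delta_j)$. The signal part of $T_{k_j}(G_j)$ has absolute value $|d_j|\sqrt{G_j/2}\ge16\sqrt{\lambda(G_j)}$, so $(k_j,G_j)$ is significant.

Consequently $I(k_j,G_j)$ meets the interval of an accepted pair $(k,G)$ with $G\le G_j$, possibly the pair itself. This interval lies within distance $3G_j<\delta_j$ of $k_j$. It must therefore contain $k_j$ and no other change point, and $|k-k_j|<G\le\delta_j/8$. Accepted intervals are disjoint and each contains a change point, so there are no further accepted pairs. ∎

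**Proof of Lemma 3.1.** The lower bound holds by definition. For the upper bound let $k'\in\mathcal N_j$. If $k'\le k$, then $k'-U_j(k')\le k\le k+V_j(k)$. If $k'>k$, then
$$
U_j(k')+V_j(k)\ge\sum_{i=k+1}^{k'}\big\{(2Y_{ij}-\theta)+(1+\theta-2Y_{ij})\big\}=k'-k .\qquad ∎
$$

The next lemma replaces the independence assumption. For $P(\Omega)=1$ it is essentially the leakage bound of [Issa et al., 2019]. The extension is needed because $\Omega_n$ involves the errors on both sides of $k$.

**Lemma 5.2.** Let $(\mathcal F_k)_{1\le k<n}$ be an increasing or a decreasing family of $\sigma$-fields, and let $\Lambda=\sum_{k,h}\|P(\mathcal C_{k,h}\mid\mathcal F_k)\|_\infty$. Let $\Omega$ be any event, and let $E_{k,h}\in\mathcal F_k$ satisfy $P(E_{k,h}\cap\Omega)\le\alpha$. Then
$$
P\Big(\bigcup_{k,h}(\mathcal C_{k,h}\cap E_{k,h})\Big)\le2\alpha\Lambda+2P(\Omega^c).
$$

**Proof.** Put $F_k=\{P(\Omega\mid\mathcal F_k)\ge1/2\}\in\mathcal F_k$. Doob's maximal inequality for the martingale $P(\Omega^c\mid\mathcal F_k)$ gives $P(\bigcup_kF_k^c)\le2P(\Omega^c)$. Moreover,
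$$
P(E_{k,h}\cap F_k)\le2E\big[1_{E_{k,h}}P(\Omega\mid\mathcal F_k)\big]\le2\alpha .
$$
Conditioning on $\mathcal F_k$ yields $P(\mathcal C_{k,h}\cap E_{k,h}\cap F_k)\le2\alpha\|P(\mathcal C_{k,h}\mid\mathcal F_k)\|_\infty$. It remains to sum over $k$ and $h$. ∎

**Proof of Theorem 3.2.** Put $\kappa=20/\sqrt K$. Choose $K\ge2^{14}$ so large and $\beta\in(0,1)$ so small that
$$
4\kappa<\theta'\quad\text{and}\quad\frac{(1+\beta)^2}{(1-2\kappa)(\theta'-4\kappa)}\le\frac{1+\eta}{\theta'}\qquad\text{for }\theta'\in\{\theta,1-\theta\}. \tag{5.2}
$$
In particular $2/(1-2\kappa)\le3$.

*Step 1: reduction to the errors.* On $\mathcal G_n$, each estimated spacing lies between $3/4$ and $5/4$ times the true one. Since $\delta_j\ge8$, it follows that $3\delta_j/16\le H_j\le7\delta_j/16$. Thus
$$
k_{j-1}\le\tilde k_j-2H_j,\qquad \tilde k_j-H_j<k_j<\tilde k_j+H_j,\qquad\tilde k_j+2H_j\le k_{j+1}.
$$
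Using (5.1), $H_j\ge\delta_j/8\ge G_0$ and $\lambda(H_j)\le2\lambda(\delta_j)$, we obtain
$$
\max\big(|\hat\mu_j^--f_{k_j}|,\ |\hat\mu_j^+-f_{k_j+1}|\big)\le20\sqrt{\lambda(\delta_j)/\delta_j}\le\kappa|d_j|. \tag{5.3}
$$
Define
$$
M_k^-(a)=\max_{0\le s\le k}\{|S_k-S_s|-a(k-s)\},\qquad M_k^+(a)=\max_{k\le t\le n}\{|S_t-S_k|-a(t-k)\}.
$$
Both are nonnegative and nonincreasing in $a$. Let $c=(\theta-4\kappa)/2$ and $c'=(1-\theta-4\kappa)/2$. By (5.3), $|\hat d_j/d_j-1|\le2\kappa$, and
$$
2Y_{ij}-\theta\le\frac2{|\hat d_j|}\big(\operatorname{sgn}(d_j)\varepsilon_i-c|d_j|\big)\qquad\text{for }k_{j-1}<i\le k_j,
$$
$$
1+\theta-2Y_{ij}\le\frac2{|\hat d_j|}\big(-\operatorname{sgn}(d_j)\varepsilon_i-c'|d_j|\big)\qquad\text{for }k_j<i\le k_{j+1}.
$$
Lemma 3.1 with $k=k_j$ now gives
$$
-\frac{2|d_j|}{1-2\kappa}M_{k_j}^-(c|d_j|)\le D_j\le\frac{2|d_j|}{1-2\kappa}M_{k_j}^+(c'|d_j|). \tag{5.4}
$$
We treat the left side. The right side follows by reversing time and replacing $\theta$ by $1-\theta$.

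Fix an integer $g$ with $2^{1/g}\le1+\beta$, and let $\mathcal U=\{2^{i/g}:i\in\mathbb Z\}$. Let $u_j$ be the largest element of $\mathcal U$ not exceeding $|d_j|$.

*Step 2: the bound in terms of $\Lambda_m^-$.* We may assume $\Lambda_m^-<\infty$. Put $y=\log_+\Lambda_m^-+x$, $k'=\max(k-m,0)$ and
$$
E_{k,h}=\Big\{M_{k'}^-(cu)>\frac y{2cu}+2\rho_n\text{ for some }u\in\mathcal U\cap[2^h,2^{h+1})\Big\}.
$$
This event depends only on the $\varepsilon_i$ with $i\le k-m$. By Lemma 5.1 a), $P(E_{k,h}\cap\Omega_n)\le2ge^{-y}$. By Lemma 5.2, none of the events $\mathcal C_{k,h}\cap E_{k,h}$ occurs, except with probability at most $4ge^{-x}+2P(\Omega_n^c)$.

On $\mathcal G_n$ we also have $M_k^-(a)\le M_{k'}^-(a)+2\rho_n+3\sqrt{m\log n}$ for all $k$ and $a$. Hence, on $\mathcal G_n$ and outside the exceptional event,
$$
M_{k_j}^-(c|d_j|)\le\frac{\log_+\Lambda_m^-+x}{2cu_j}+4\rho_n+3\sqrt{m\log n}\qquad\text{for all }j\in J. \tag{5.5}
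$$

*Step 3: the bound in terms of $L_j$.* For each $u\in\mathcal U$ with $nu^2\ge1$, apply Lemma 5.1 b) with $a=cu$ and $y=(1+\beta)\log(nu^2)+x$. The probabilities sum to at most
$$
8e^2e^{-x}\sum_{u\in\mathcal U,\ nu^2\ge1}(nu^2)^{-\beta}\le Ce^{-x}.
$$
On $\mathcal G_n$ we have $nu_j^2\ge nd_j^2/4\ge1$. Hence, on $\mathcal G_n$ and outside these events,
$$
M_{k_j}^-(c|d_j|)\le\frac{(1+\beta)L_j+x}{2cu_j}+2\rho_n\qquad\text{for all }j. \tag{5.6}
$$
Insert the smaller of (5.5) and (5.6) into (5.4). Since $|d_j|/u_j\le1+\beta$, assertion a) follows from (5.2).

*Step 4: proof of b).* By the maximal inequality of [Móricz, 1976], A.2 implies
$$
E\max_{s:\,|s-k|\le\ell}|S_k-S_s|^\gamma\le C_1\ell^{\gamma/2},
$$
where $C_1$ depends only on $\gamma$ and $C_0$. For $a,y>0$, split the range of $k-s$ into $[0,y/a]$ and the intervals $(2^iy/a,2^{i+1}y/a]$, $i\ge0$. Markov's inequality gives
$$
P(M_k^-(a)>y)\le C_1\frac{(y/a)^{\gamma/2}}{y^\gamma}+C_1\sum_{i\ge0}\frac{(2^{i+1}y/a)^{\gamma/2}}{(2^iy)^\gamma}\le C_2(ay)^{-\gamma/2}.
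$$
Let $E_{k,h}=\{M_k^-(c2^h)>2^{-h}x/6\}$, which has probability at most $C_2(cx/6)^{-\gamma/2}$. By (5.4), if $\mathcal G_n$ occurs and $D_j<-x$ for some $j\in J$, then one of the events $\mathcal C_{k,h}\cap E_{k,h}$ occurs. Lemma 5.2, with $\Omega$ the whole space, completes the proof. ∎

**Remark 5.1.** In Step 2 one can define $E_{k,h}$ with $Z$ in place of $S$ and without the term $2\rho_n$, and (5.5) still follows. Theorem 3.2 a), and with it Theorem 3.3, therefore remains true if the indices are defined by conditioning on the $\xi_i$.

**Proof of Theorem 3.3.** Since (5.3) holds with probability tending to one for every $\kappa>0$, we have, uniformly in $j$,
$$
\hat s_jd_j^2=2(1+1/p)+o_P(1),\qquad\hat L_j=L_j+o_P(1). \tag{5.7}
$$
Apply Theorem 3.2 a) to each $\theta\in\Theta$, with $\eta=1/(2p)$ and $x=x_n/2$. By (5.7), the unused half of $x_n$ absorbs both $R_j$ and the error in $\hat L_j$, with probability tending to one. This proves a).

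For b), put $a=(A\wedge\hat L_j)+x_n$ and $b=(B\wedge\hat L_j)+x_n$. Let
$$
\theta^*=\frac{\sqrt a}{\sqrt a+\sqrt b},\qquad\theta=\frac{\lfloor(p-2)\theta^*\rfloor+1}p\in\Theta .
$$
Then $\theta\ge(1-2/p)\theta^*$ and $1-\theta\ge(1-2/p)(1-\theta^*)$. Using this $\theta$ in both $\overline k_j$ and $\underline k_j$ gives
$$
\overline k_j(A)-\underline k_j(B)\le\hat s_j\Big(\frac a\theta+\frac b{1-\theta}\Big)\le\frac p{p-2}\,\hat s_j\big(\sqrt a+\sqrt b\big)^2 .
$$
The assertion follows from (5.7). ∎

**Proof of Theorem 3.4 a).** Take $\xi=\varepsilon$, $\rho_n=m=0$, $G_0=1$, $\hat\tau=1$, $\omega_n=\log N$ and $x_n=\min_s\sqrt{r_s}$. Choose $p$ with $(p+2)/(p-2)<1+\eta$. By (3.2), for large $n$,
$$
\delta_j\ge8,\qquad\lambda(\delta_j)\le2\log N,\qquad d^2\delta_j\ge N/(4q)\gg\log N .
$$
Theorem 3.3 therefore applies along every sequence of laws from the classes, and hence uniformly over them. Since $x_n=o(r_s)$ for all $s$, its part b) shows that, with probability tending to one,
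$$
\overline k_j(A_s)-\underline k_j(B_t)\le(r_s+r_t)/d^2\qquad\text{for all }j,s,t. \tag{5.8}
$$
In the spirit of [Lepski, 1990], we choose a point that is compatible with all classes:
$$
\check k_j=\max_s\{\overline k_j(A_s)-r_s/d^2\},\qquad j\le\hat q_n .
$$
Under $\mathcal P_t$, Theorem 3.3 a) gives $\hat q_n=q$ and $\underline k_j(B_t)\le k_j\le\overline k_j(A_t)$ for all $j$, with probability tending to one. Taking $s=t$ in the maximum yields $\check k_j\ge k_j-r_t/d^2$. By (5.8), $\check k_j\le\underline k_j(B_t)+r_t/d^2\le k_j+r_t/d^2$. ∎

**Proof of Theorem 3.4 b).** We construct laws $P^-\in\mathcal P_s$ and $P^+\in\mathcal P_t$ under which the errors are exactly i.i.d. standard normal. Under both, the data look as if one change passed through an intermediate level for $\ell$ time points. The true change is at the end of this stretch under $P^-$ and at its beginning under $P^+$.

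*Step 1: parameters.* It suffices to consider subsequences along which each of $a_s$ and $b_t$ either diverges or stays bounded. At least one diverges, because $r_s\to\infty$. Put $a=a_s$ if $a_s\to\infty$ and $a=0$ otherwise, and define $b$ from $b_t$ in the same way. Let
$$
\vartheta=\frac{\sqrt a}{\sqrt a+\sqrt b},\qquad\ell=\Big\lfloor\frac{(2-\eta)(\sqrt a+\sqrt b)^2}{d^2}\Big\rfloor .
$$
Since $d=O(1)$, we have for large $n$
$$
d^2\ell>r_s+r_t,\qquad\frac{\vartheta^2d^2\ell}2\le\Big(1-\frac\eta2\Big)a,\qquad\frac{(1-\vartheta)^2d^2\ell}2\le\Big(1-\frac\eta2\Big)b. \tag{5.9}
$$
Put
$$
z=\Big\lfloor\frac n{(2q+1)\ell}\Big\rfloor,\qquad w^-=\Big\lceil\frac{e^{(1-\eta/4)a}}q\Big\rceil,\qquad w^+=\Big\lceil\frac{e^{(1-\eta/4)b}}q\Big\rceil .
$$
As $d^2\ell\le8\log N$, condition (3.2) gives $z\to\infty$ and $qz\ge N/(48\log N)$. Hence $w^\pm/z\to0$.

If $w^-=1$, then $qw^-=q\le e^{A_s}$. Otherwise $a\to\infty$, and $qw^-\le2e^{(1-\eta/4)a}\le e^{A_s}$ for large $n$. In the same way, $qw^+\le e^{B_t}$.

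Let $\mathcal I_v=((v-1)\ell,v\ell]$. Let $v_1,\dots,v_q$ be independent, with $v_j$ uniform on $\{(2j-1)z+1,\dots,2jz\}$, and let $\zeta$ be uniform on $(0,1)$. We take $\mathbf v=(v_j)$, $\zeta$ and the errors independent. All signals have $\mu_1=0$ and $d_j=(-1)^{j-1}d$, and $f^{\mathbf v}$ denotes the signal with change points $v_1\ell,\dots,v_q\ell$.

Below, $k_j$ always lies within distance $\max(w^-,w^+)\ell$ of $v_j\ell$. All spacings are therefore at least $(1-o(1))z\ell$, which exceeds $n/(4q)$ for large $n$.

*Step 2: the law $P^-$.* A candidate is a pair $c=(j,u)$ with $1\le j\le q$ and $0\le u<w^-$. Its position is $(v_j-u)\ell$, and its block is $\mathcal I_{v_j-u}$, which ends at that position. The blocks are disjoint. Put
$$
\Delta=\frac{\vartheta^2d^2\ell}2,\qquad\mathcal L_c=\exp\Big(\vartheta d_j\sum_{i\in\mathcal I_{v_j-u}}\varepsilon_i-\Delta\Big).
$$
Order the candidates by increasing position. Let $\chi$ be the first candidate $c$ with
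$$
\frac1{qw^-}\sum_{c'\le c}\mathcal L_{c'}\ge\zeta ,
$$
and put $\chi=\partial$ if there is none. If $\chi=(j,u)$, set $k_j=(v_j-u)\ell$. All other change points take their default values $k_i=v_i\ell$.

Whether a change occurs at $k$ is determined by $\mathbf v$, $\zeta$ and $\varepsilon_1,\dots,\varepsilon_k$, because the default position is the last candidate position for each $j$. The changes are thus adapted, and $\Lambda_0^+=q$ by Lemma 2.1. Furthermore, every change lies in a set of $qw^-$ positions that is independent of the errors, so $\Lambda_0^-\le qw^-$. Hence $P^-\in\mathcal P_s$.

*Step 3: comparison with a shifted block.* Let $Q^-$ be the following law of $(\mathbf v,\chi,\varepsilon)$. The vector $\mathbf v$ is distributed as before, and $\chi=(j,u)$ is an independent uniform candidate. Given both, $\varepsilon$ is a standard normal vector shifted by $\vartheta d_j$ on the block of $\chi$. The signal and the data are the same functions of $(\mathbf v,\chi,\varepsilon)$ as under $P^-$.

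Given $\mathbf v$, the density of $(\chi,\varepsilon)$ at $\chi=c$, relative to counting measure times the standard normal law, equals $\mathcal L_c/(qw^-)$ under $Q^-$. Under $P^-$ it is at most this value. With $\bar{\mathcal L}$ the average of the $\mathcal L_c$, it follows that
$$
\|P^--Q^-\|_{TV}=P^-(\chi=\partial)=E(1-\bar{\mathcal L})_+ .
$$
If $a=0$, all $\mathcal L_c$ equal 1 and this is zero.

Now let $a\to\infty$ and put $\beta=\eta/4$. The inequality of [von Bahr and Esseen, 1965] states that $E|\sum_iW_i|^{1+\beta}\le2\sum_iE|W_i|^{1+\beta}$ for independent centered $W_i$ and $0\le\beta\le1$. Given $\mathbf v$, the $\mathcal L_c$ are i.i.d. under $P^-$, with mean 1 and $E\mathcal L_c^{1+\beta}=e^{\beta(1+\beta)\Delta}$. By (5.9) and $qw^-\ge e^{(1-\eta/4)a}$,
$$
E|\bar{\mathcal L}-1|^{1+\beta}\le4(qw^-)^{-\beta}e^{\beta(1+\beta)\Delta}\le4e^{-\eta^3a/32}\to0 .
$$
So $\|P^--Q^-\|_{TV}\to0$ in both cases.

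*Step 4: the law $P^+$.* We mirror the construction. The candidate $(j,u)$, $0\le u<w^+$, now has position $(v_j+u)\ell$ and block $\mathcal I_{v_j+u+1}$, which starts just after that position. The shift $\vartheta d_j$ is replaced by $-(1-\vartheta)d_j$, and candidates are ordered by decreasing position. The default values are again $v_j\ell$.

Whether a change occurs at $k$ is now determined by $\mathbf v$, $\zeta$ and $(\varepsilon_i)_{i>k}$. Hence $\Lambda_0^-=q$ and $\Lambda_0^+\le qw^+$, so that $P^+\in\mathcal P_t$. Step 3, with $b$ in place of $a$, gives $\|P^+-Q^+\|_{TV}\to0$ for the corresponding law $Q^+$.

*Step 5: conclusion.* Let $Q$ be the law of $(j,\mathbf v',X)$ under which $j$ is uniform on $\{1,\dots,q\}$, $\mathbf v'$ is independent of $j$ and distributed as $\mathbf v$, and
$$
X=f^{\mathbf v'}+\vartheta d_j1_{\mathcal I_{v_j'}}+\text{an independent standard normal vector}. \tag{5.10}
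$$
Under $Q^-$ with $\chi=(j,u)$, obtain $\mathbf v'$ from $\mathbf v$ by replacing $v_j$ with $v_j-u$. Then (5.10) holds and $k_j=v_j'\ell$. Under $Q^+$, replace $v_j$ with $v_j+u+1$. Then (5.10) holds again, but $k_j=(v_j'-1)\ell$. In both cases the law of $(j,\mathbf v')$ is within total variation distance $w^\pm/z\to0$ of its law under $Q$.

For any estimator we conclude that
$$
1-\mathcal R(\check k,\mathcal P_s,r_s)\le Q\big(\check q=q,\ |\check k_j-v_j'\ell|\le r_s/d^2\big)+o(1),
$$
$$
1-\mathcal R(\check k,\mathcal P_t,r_t)\le Q\big(\check q=q,\ |\check k_j-(v_j'-1)\ell|\le r_t/d^2\big)+o(1).
$$
The two events on the right are disjoint by (5.9). Adding the inequalities proves b). ∎

**Proof of Corollary 3.1.** The first assertion is Theorem 3.4 for a single class. By Lemma 2.1, the adapted laws belong to $\mathcal P(\infty,\log q)$ and the exogenous laws to $\mathcal P(\log q,\log q)$. This gives the remaining upper bounds.

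For the lower bounds, recall that $P^-$ is always adapted. If $B_t=\log q$, then $w^+=1$. All change points then take their default values under $P^+$, so this law is exogenous and in particular adapted. Likewise, $P^-$ is exogenous if $A_s=\log q$. The proof of Theorem 3.4 b) therefore applies within both subclasses. ∎
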